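# Each Player Pays Only for Its Own Changes in Time Varying Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit learning in a two-sided matching market whose players have unknown, time varying preferences. A change by one player can alter everybody's stable partner, so known regret bounds charge each player for the changes of the entire market. We show that this is unnecessary. We give a polynomial-time algorithm under which every player $i$ has player-optimal stable regret $\widetilde O(\sqrt{d(L_i+1)T}/\Delta)$, where $L_i$ counts the changes of *that player alone*. Here $d$ bounds the number of acceptable partners of a participant, and $\Delta$ is a known lower bound on that player's gap. The algorithm knows none of the $L_i$, and the dependence on $L_i$ and $T$ is optimal, up to logarithms, even without competition. The bound requires only that successive changes of any one player be $\widetilde\Omega(d/\Delta^2)$ rounds apart, and we prove that some such condition is necessary. Without this condition, when the total number of changes $L_T$ is known, the average regret of the $N$ players is governed by $L_T/N$ in place of $L_T$.

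## 1. INTRODUCTION

Two-sided matching markets allocate workers to jobs, students to schools and customers to service providers. The usual benchmark is a stable matching (Gale and Shapley, 1962). In online markets, participants often discover their preferences only by being matched. The competing bandits framework of Liu et al. (2020) models this, and asks that each player earn nearly as much as it would with its stable partner.

Muthirayan et al. (2023) let the players' preferences change over time. They proved a player-pessimal regret bound of $\widetilde O(\sqrt{L_TT}(1+\Delta^{-2}))$ for each player, where $L_T$ is the number of changes, assumed known, *summed over all players*. They sum over players for a natural reason. A change by one player starts a chain of rejections that can reach anyone, so a player whose preferences never move may still have a rapidly moving stable partner.

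This leaves open how much non-stationarity really costs in a market. If each of $N$ players changes twice, then $L_T=2N$, and a bound of order $\sqrt{L_TT}$ is vacuous for large $N$. In a small market, one volatile player weakens the guarantee of all the others. We ask whether each player can have the rate it would have if it were learning alone.

**Contribution**: We show that it can.

1. *Regret depends on a player's own changes* (Theorem 1). Simultaneously for all $i$, our algorithm has player-optimal regret $\widetilde O(\sqrt{d(L_i+1)T}/\Delta)$, provided that no single player changes twice within $\widetilde O(d/\Delta^2)$ rounds. The market as a whole may change in every round. Preferences are otherwise arbitrary, and no change count is known. The theorem also covers gradual drift and ties, and the bound for a player does not involve the gaps of the others.
2. *The rate is optimal and a proviso is needed* (Theorem 2). The order $\sqrt{L_iT}$ cannot be improved. Changes in quick succession force an additive cost on other players, and Theorem 1 matches this cost up to a logarithmic factor for fixed $d$ and $\Delta$.
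3. *On average, no proviso is needed* (Theorem 3). When $L_T$ is known, the average regret is $\widetilde O(\sqrt{d(L_T/N+1)T}/\Delta)$ for arbitrary change times.

The platform does not try to follow the stable matching round by round. It forecasts that matching, checks the forecast by rare audits, and repays players who were underserved. The lattice structure of stable matchings makes repayment possible: when the forecast is uncertain, one can give all players *more* than their forecast shares at the same time.

## 2. RELATED WORKS

**Time Varying Multi-armed Bandits.** For one player, $K$ arms and $L$ changes, regret $\widetilde O(\sqrt{KLT})$ is achievable when $L$ is known (Auer et al., 2002) and also when it is not (Auer et al., 2019; Wei and Luo, 2021). Garivier and Moulines (2011) showed that order $\sqrt T$ is unavoidable even with constant gaps. Theorem 2(a) is a version of their argument.

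**Learning in Two-sided Matching Markets.** In stationary markets, Zhang et al. (2022) and Kong and Li (2023) obtain logarithmic player-optimal regret. Xu et al. (2026) study exploration externalities in stationary serial dictatorships.

For changing markets, the closest work is Muthirayan et al. (2023). Ghosh et al. (2022) treat serial dictatorships with a common bound on drift. Parikh et al. (2024) and Lin et al. (2026) study preferences that move with observed contexts. Chen et al. (2026) allow arrivals and departures, at a cost linear in the time of the last such event. To our knowledge, no earlier bound for unobserved preference changes in general markets depends only on a player's own changes.

**Techniques.** Our forecaster uses defensive forecasting (Vovk et al., 2005; Chernov et al., 2010), with outcomes sampled as in label-efficient prediction (Cesa-Bianchi et al., 2005). Computing such forecasts through expected variational inequalities follows Zhang et al. (2025) and Farina and Perdomo (2026).

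Our upgrade rule builds on Conway's observation that giving each player the better of two stable partners yields a matching (Knuth, 1976). Roth et al. (1993) give a fractional version and Wu and Roth (2018) an envy-free version. We extend the operation to arbitrary fractional matchings and use its surplus to pay for forecasting errors. Section 5 analyzes rejection chains by deferred decisions, in the manner of Immorlica and Mahdian (2005).

## 3. PROBLEM FORMULATION

There are $N$ players, $K$ arms and a known set $\mathcal E$ of acceptable player–arm pairs. Each player and each arm belongs to at most $d$ pairs. Complete lists correspond to $d=\max\{N,K\}$. Let $A_i$ be the set of arms acceptable to player $i$, and let $A_i^+=A_i\cup\{\varnothing\}$, where $\varnothing$ means being unmatched. Each arm $a$ has a fixed, known, strict order $\succ_a$ over its acceptable players.

### 3.1 Preliminaries on Matching Markets

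A matching $m$ gives each player an option $m(i)\in A_i^+$ and uses each arm at most once. A pair $(i,a)\in\mathcal E$ *blocks* $m$ if $i$ prefers $a$ to $m(i)$, and $a$ is either unmatched or prefers $i$ to its partner. A matching with no blocking pair is *stable*. Player-proposing Deferred Acceptance (DA) returns the player-optimal stable matching, whatever the order of proposals (Gale and Shapley, 1962; McVitie and Wilson, 1971).

**Lemma 1** (Gale and Sotomayor, 1985). *Suppose some players delete a final segment of their lists, possibly the whole list. Then every player whose list is intact is weakly better off under DA.*

Indeed, a complete run on the shortened lists is the beginning of a run on the original lists, and players only move down their lists.

We identify matchings with the vertices of the polytope
$$P=\Big\{q\in\mathbb R_+^{\mathcal E}:\ \sum_{a}q_{ia}\le1\ \ \forall i,\quad \sum_i q_{ia}\le 1\ \ \forall a\Big\}.$$
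By the Birkhoff–von Neumann theorem, for any $q\in P$ one can efficiently sample a matching with marginals $q$. We put $q_{i\varnothing}=1-\sum_{a\in A_i}q_{ia}$, so that $q_i$ is a distribution on $A_i^+$.

### 3.2 Learning in Time Varying Matching Markets

There are $T\ge2$ rounds. The mean rewards $\mu_{i,t}(a)\in[0,1]$ are unknown and fixed in advance, with $\mu_{i,t}(\varnothing)=0$. In round $t$ the platform chooses a matching $m_t$ and observes the reward of each matched pair. The noise is 1-subGaussian and independent across rounds.

Let $\overline m_t$ be the player-optimal stable matching for the means of round $t$, with ties broken arbitrarily. The regret of player $i$ is
$$R_T^i=\sum_{t=1}^T\mu_{i,t}(\overline m_t(i))-\mathbb E\sum_{t=1}^T\mu_{i,t}(m_t(i)).$$
It is at least the player-pessimal regret.

The algorithm takes a resolution $\Delta\in(0,1]$ as input. Set
$$\varepsilon=\Delta/80,\qquad \tau=\lceil 2\varepsilon^{-2}\log(2NdT^2)\rceil,\qquad w=d\tau,\qquad n=\lfloor T/w\rfloor .$$
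Divide the first $nw$ rounds into *blocks* $I_1,\dots,I_n$, each made of $d$ *slots* of $\tau$ rounds. For $2\le b\le n-2$, the $b$th *window* is $W_b=I_b\cup I_{b+1}\cup I_{b+2}$.

Our bounds use three quantities, none of which is known to the algorithm.

**Own variation.** Let $L_i=\sum_{t\ge2}\sum_{a\in A_i}\mathbb I[\mu_{i,t}(a)\ne\mu_{i,t-1}(a)]$, so that $L_T=\sum_iL_i$. We work with the smaller quantity
$$\ell_i=\sum_{t\ge 2}\sum_{a\in A_i}\min\Big\{1,\ \frac{|\mu_{i,t}(a)-\mu_{i,t-1}(a)|}{\varepsilon}\Big\}.$$
If $V_i$ is the total variation of the means of player $i$, summed over arms, then $V_i\le \ell_i\le\min\{L_i,\,80V_i/\Delta\}$.

**Own near-ties.** The *gap* of a vector indexed by $A_i^+$ is the smallest distance between two of its entries. Let $Z_i$ be the number of rounds in which $\mu_{i,t}$ has gap less than $\Delta$.

**Erratic windows.** The *oscillation* of a mean on an interval is its maximum minus its minimum. A player is *calm* on an interval if each of its means has oscillation at most $\varepsilon$ there. It is *erratic* in a window if the window cannot be split into two intervals on each of which it is calm. Let $B$ be the number of windows in which some player is erratic.

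Thus $B=0$ if the successive change times of each player are at least $3w$ apart. This remains true if, between such jumps, the means drift by up to $\varepsilon/(3w)$ per round. Nothing is required of the relative timing of different players.

## 4. ALGORITHM AND RESULTS

There are two difficulties. First, a stationary player can afford only about $\sqrt T$ rounds of market-wide exploration, which is too little to follow its stable partner. Second, a volatile player must explore much more than that, possibly on arms held by stationary players.

### 4.1 Algorithmic Description

**Sweeps and audits.** By König's edge-colouring theorem, $\mathcal E$ can be partitioned into $d$ matchings. A *sweep* plays them in a fixed order in the $d$ slots of a block. The *reading* of a pair in a slot is its average reward, clipped to $[0,1]$. Let $Y_j^b$ be the vector of readings of player $j$ from a sweep in block $b$, with $Y_j^b(\varnothing)=0$.

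An *audit at $b$* sweeps the three blocks of $W_b$. It *admits* player $j$ if
$$\|Y_j^b-Y_j^{b+2}\|_\infty\le3\varepsilon\quad\text{and}\quad Y_j^{b+1}\text{ has gap at least }\Delta/2 .$$
Its outcome $M_b$ is the result of DA among the admitted players, with preferences $Y^{b+1}$. All other players are unmatched in $M_b$.

**The upgrade.** The platform stores an estimate $u_i(a)\in[0,1]$ for each pair, with $u_i(\varnothing)=0$. Rank $A_i^+$ by $u_i$, breaking ties by index and placing $\varnothing$ last. For $z\in P$ define
$$H_{ia}(z)=\sum_{a'\text{ ranked above }a}z_{ia'},\qquad G_{ia}(z)=\sum_{j:\ i\succ_a j}z_{ja}.$$
Given a forecast $q\in P$ of the audit outcome, put
$$y_{ia}=q_{ia}\Big(\frac32-\frac{q_{ia}}2-H_{ia}(q)\Big)\qquad(a\in A_i^+),$$
$$x_{ia}=q_{ia}\Big(\frac32-\frac{q_{ia}}2-\max\{G_{ia}(q),H_{ia}(q)\}\Big)\qquad(a\in A_i).\tag{1}$$
The platform will play $x$. Finally, define
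$$c_i(q,z)=\sum_{a\in A_i}q_{ia}\big(G_{ia}(z)-H_{ia}(z)\big)_+\in[0,1].$$
If $z$ is a matching, $c_i(q,z)$ is the $q_i$-mass of the arms that $i$ ranks above its partner and that $z$ gives to players of lower priority.

**Lemma 2** (Upgrade). *For every $q\in P$ the following hold.*

*(a) The vector $y_i$ is the equal mixture of $q_i$ and the law of the higher ranked of two independent draws from $q_i$. Also $y_i\le\frac32q_i$.*

*(b) We have $x\in P$ and $x\ge q/2$.*

*(c) We have $x_{ia}\le y_{ia}$ and $\sum_{a\in A_i}(y_{ia}-x_{ia})=c_i(q,q)$.*

**Tests.** Let $\psi(v)=v+|v|/12$, and for $a\in A_i^+$ let
$$h_i(q,a)=\sum_{a'\in A_i^+}y_{ia'}\,\psi\big(u_i(a)-u_i(a')\big).$$
Each player has the following tests, which are functions of a forecast $q\in P$ and an outcome $z\in P$:
$$\begin{aligned}
\phi_i^{\rm pay}(q,z)&=\sum_{a\in A_i^+}z_{ia}\exp\big(h_i(q,a)/16\big),\\
\phi_i^{\rm envy}(q,z)&=1+\tfrac12\big(c_i(q,q)-c_i(q,z)\big),\\
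\phi_{i,\rho}^{\rm cov}(q,z)&=\frac{1+\sum_{a\in A_i}z_{ia}\,\mathbb I[q_{ia}<\rho/d]}{1+\rho},\qquad \rho\in\{1,\tfrac12,\dots,2^{-\lceil\log_2T\rceil}\}.
\end{aligned}$$
The payment test is large when $i$ is underpaid. The envy test is large when the forecast contains more envy than the outcome. A coverage test is large when the partner of $i$ was forecast to be unlikely. There are $J=N(3+\lceil\log_2T\rceil)$ tests in all. Put $\Lambda=1+\log J$.

**The forecast.** Each test carries a positive weight. Let $\Phi(q,z)$ be the weighted average of the tests, which is concave in $z$. Let $g(q)$ be a supergradient of $\Phi(q,\cdot)$ at $z=q$. Starting from $q^1=0$, compute $S=8Ndn^2$ iterates
$$q^{s+1}=\Pi_P\Big(q^s+\frac{g(q^s)}{4dn}\Big),\tag{2}$$
where $\Pi_P$ is Euclidean projection. The forecast is drawn uniformly from $q^1,\dots,q^S$.

> **Algorithm 1: Forecast, Upgrade and Audit (FUA)**
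>
> **Input:** $T$ and $\Delta$. If $n<4$, play arbitrarily.
>
> Set $\gamma=\min\{1/2,\sqrt{\Lambda/n}\}$ and give every test weight 1. Sweep block 1, set $u=Y^1$ and set $b=2$.
>
> **While** $b\le n-2$:
>
> 1. Draw a forecast $q_b$ using (2). Draw an independent coin $\xi_b\sim\mathrm{Bernoulli}(\gamma)$.
> 2. If $\xi_b=1$, audit at $b$. Multiply the weight of each test $\phi$ by $\phi(q_b,M_b)$. Set $b\leftarrow b+3$.
> 3. If $\xi_b=0$, compute $x$ from $q_b$ by (1). For each slot of $I_b$, independently draw a matching with marginals $x$ and play it throughout the slot. Then set $u_i(a)$ to the latest reading for every pair played. Set $b\leftarrow b+1$.
>
> Play arbitrarily in the remaining rounds.

The computation consists of polynomially many projections onto $P$, Birkhoff–von Neumann decompositions and runs of DA.

### 4.2 Regret Result

**Theorem 1.** *There is an absolute constant $C$ such that, for every market, every sequence of means and every player $i$, FUA satisfies*
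$$R_T^i\le C\Big(\sqrt{wT\big(\ell_i+\log(NT)\big)}+Z_i\Big)+wB .$$
*In particular, if $B=0$ and the gap of player $i$ is always at least $\Delta$, then*
$$R_T^i=\widetilde O\Big(\frac{\sqrt{d\,(L_i+1)\,T}}{\Delta}\Big).$$

When $B=0$, a stationary player with gap at least $\Delta$ has regret $\widetilde O(\sqrt{dT}/\Delta)$, however often its stable partner moves and however much its competitors need to explore. The cost of a near-tie also falls only on the player who has it.

As an example, consider a chain in which every arm prefers players of smaller index. Player $j$ values $a_j$ at $3/5$, $a_{j+1}$ at $2/5$ and a private arm at $1/5$, except that $a_1$ is absent. The stable matching gives $a_{j+1}$ to player $j$. Now let each player in turn value its private arm at $4/5$ for $3w$ rounds, with pauses between the turns. During the turn of player $j$, every later player moves to its first choice.

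With $N$ of order $T/\log T$, the stable partner of the last player switches $\Omega(T/\log T)$ times, and $\sqrt{L_TT}$ is nearly linear in $T$. Theorem 1 gives every player regret $O(\sqrt T\log T)$.

**Proof Sketch**: The complete proof is in Appendix A. Call $b$ a *decision block* if step 1 is executed at $b$, and let $\mathcal D$ be the set of decision blocks. We draw all potential rewards in advance, so that $M_b$ is defined whether or not an audit takes place. The central lemma says that rare audits control the tests on *all* decision blocks.

**Lemma 3** (Forecasting). *Conditionally on the potential rewards, every test $\phi$ satisfies*
$$\mathbb E\sum_{b\in\mathcal D}\log\phi(q_b,M_b)\le\Lambda/\gamma,$$
*where $\phi$ is evaluated with the estimates held at the start of block $b$.*

For the payment test, this bounds the cumulative estimated underpayment by $16\Lambda/\gamma$. An ordinary concentration argument would leave a sampling error of order $\sqrt{n/\gamma}$, which leads to regret of order $T^{2/3}$. That error is absent because the better of two draws exceeds a single draw, on average, by an amount that dominates the variance. The same surplus absorbs the estimation error in $u_i$.

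The envy test shows that little of the surplus is lost in passing from $y$ to $x$. The coverage tests show that the audited partner of $i$ is played with probability of order at least $\rho$ per block, outside $O(\rho n+\Lambda/\gamma)$ blocks. Outdated estimates then cost $O(\ell_i/\rho)$ further blocks. All values of $\rho$ are tested at once, so the analysis may choose a different $\rho$ for each player. Measured in blocks, the regret is
$$O\big(\gamma n+\Lambda/\gamma+\rho n+\ell_i/\rho\big)=O\big(\sqrt{n(\ell_i+\Lambda)}\big),$$
apart from the terms in $Z_i$ and $B$.

The next result shows that the first and last terms of Theorem 1 are both needed.

**Theorem 2.** *Fix any algorithm.*

*(a) Let $k\ge1$ be an integer and $r\ge2$ an even integer with $kr^2\le T$. There is a one-player, two-arm market with gap $1/4$ and at most $2k$ changes, spaced at least $r$ rounds apart, in which the regret is at least $kr/32$.*

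*(b) Let $4\le k\le T$. There is a two-player, two-arm market with gaps at least $1/8$ and at most $2k$ changes, in which a player with $L_i=0$ has regret at least $k/80$.*

Part (a) gives the lower bound $\Omega(\sqrt{LT})$ for markets with $B=0$ and at most $L$ changes, whenever $2\le L\le cT/w^2$ for a small constant $c$. In part (b) we have $B\le6k$ and $w=O(\log T)$. Taking $k$ much larger than $\sqrt T\log T$ shows that the term $wB$ cannot be replaced by $o(B)$.

**Remark 1** (Relation to Muthirayan et al., 2023). Their model has complete lists and a positive gap between arms in every round. When $K\ge N$, the benchmark matches every player, so adding $\Delta$ to all rewards and rescaling gives our model with $d=K$ and $Z_i=0$. Since $B\le3L_T$ and $R_T^i\le T$, Theorem 1 implies
$$R_T^i=\widetilde O\big(\sqrt{K(L_T+1)T}/\Delta\big)$$
for arbitrary change times. This answers their question about individual regret with unknown $L_T$, and does so for the player-optimal benchmark. The requirements differ in two ways: FUA needs $\Delta$ where their algorithm needs $L_T$, and our platform chooses matchings directly.

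## 5. EXTENSION TO ARBITRARILY FREQUENT CHANGES

In a very large market, most windows may contain an erratic player. By Theorem 2(b), some other player may then be harmed. However, the *total* harm can be limited by cutting rejection chains at random.

Fix $\theta\in(0,1]$. In each audit, give each admitted player $j$ an independent exponential budget $r_j$ of rate $\theta$. Before running DA, delete from its list every arm with $1-Y_j^{b+1}(a)>r_j$. Call the resulting algorithm FUA($\theta$).

**Theorem 3.** *For every market and every sequence of means, FUA($\theta$) satisfies*
$$R_T^i\le C\Big(\sqrt{wT\big(\ell_i+\log(NT)\big)}+Z_i+\theta T\Big)+\overline F_i$$
*for all $i$, where $C$ is an absolute constant and*
$$0\le\overline F_i\le wB,\qquad\sum_i\overline F_i\le\frac{12w}{\theta}\sum_j\ell_j .$$
*In particular, suppose that all gaps are at least $\Delta$ and that a bound $L\ge\max\{1,L_T\}$ is known. Then $\theta=\min\{1,\sqrt{wL/(NT)}\}$ gives*
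$$\frac1N\sum_{i=1}^N(R_T^i)_+=\widetilde O\Big(\frac{\sqrt{d\,(L/N+1)\,T}}{\Delta}\Big).$$

The average is over positive parts, so one player's gain does not offset another's loss.

## 6. CONCLUSIONS AND FUTURE WORK

Preference changes spread through a stable matching, but their cost in regret need not spread. If each player's preferences persist long enough to be measured, a platform can give every player the single-agent rate for that player's own number of changes.

Our guarantee concerns expected cumulative stable regret. A player may be underpaid in one round and repaid later, and the matchings played need not be stable. We do not know whether a similar bound can hold at the same time for the number of rounds in which a player belongs to a blocking pair. We also leave open the optimal dependence on $d$ and $\Delta$, and the decentralized setting.

## APPENDIX A. PROOF OF MAIN RESULTS

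Draw the rewards of all pairs in all rounds in advance, independently of the platform's randomness. Call this table *good* if, for every pair and every slot, the average noise is at most $\varepsilon$ in absolute value. The table fails to be good with probability at most $2NdT e^{-\tau\varepsilon^2/2}\le1/T$. This event contributes at most 1 to the regret.

In Sections A.3–A.5 we condition on a good table. Every reading is then within $\varepsilon$ of the average mean over its slot, and every $M_b$ is deterministic.

### A.1 Proof of Lemma 2

Write $G=G_{ia}(q)$ and $H=H_{ia}(q)$. The higher ranked of two independent draws from $q_i$ equals $a$ with probability
$$(1-H)^2-(1-H-q_{ia})^2=q_{ia}(2-2H-q_{ia}).$$
Averaging this with $q_{ia}$ gives $y_{ia}$, which proves (a). Part (c) follows from $y_{ia}-x_{ia}=q_{ia}(G-H)_+$.

For (b), both $G$ and $H$ are at most $1-q_{ia}$, so $x_{ia}\ge q_{ia}/2$. The sum of $x$ over the arms of a player is at most 1 by (a) and (c). For a fixed arm $a$,
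$$x_{ia}\le\tfrac12q_{ia}+\tfrac12\big[(1-G_{ia}(q))^2-(1-G_{ia}(q)-q_{ia})^2\big].$$
Summed over players in increasing order of priority, the brackets telescope to $1-(1-\sum_iq_{ia})^2\le1$. Hence $\sum_ix_{ia}\le1$. ∎

### A.2 Proof of Lemma 3

*Step 1: every test satisfies $\phi(q,q)\le1$.* For the envy test this holds with equality. For a coverage test, the arms with $q_{ia}<\rho/d$ have total mass at most $\rho$.

For the payment test, let $a,a'$ be independent draws from $q_i$, and put $\Gamma=\mathbb E|u_i(a)-u_i(a')|$. Then $\mathbb E\max\{u_i(a),u_i(a')\}=\mathbb Eu_i(a)+\Gamma/2$. By Lemma 2(a), the mean of $u_i$ under $y_i$ exceeds its mean under $q_i$ by $\Gamma/4$. Using $y_i\le\frac32q_i$,
$$\mathbb E\,h_i(q,a)\le-\frac\Gamma4+\frac1{12}\cdot\frac32\Gamma=-\frac\Gamma8 .$$
For $|v|\le1$ we have $\psi(v)^2\le(13/12)^2|v|$. Jensen's inequality therefore gives
$$\mathbb E\,h_i(q,a)^2\le\Big(\frac{13}{12}\Big)^2\cdot\frac32\Gamma\le2\Gamma .$$
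Since $|h_i|\le13/12$ and $e^v\le1+v+v^2$ for $|v|\le1$,
$$\phi_i^{\rm pay}(q,q)\le1-\frac{\Gamma}{128}+\frac{2\Gamma}{256}=1 .$$

*Step 2: the forecast is safe against every outcome.* All tests take values in $[1/2,2]$ on $P\times P$. Regard them as functions of $z\in\mathbb R^{\mathcal E}$. The payment and coverage tests are affine, with at most $d$ nonzero coefficients, each of size at most 2. The envy test is concave and $\frac12\sqrt{2d}$-Lipschitz. Hence $\|g(q)\|^2\le4d$. The squared diameter of $P$ is at most $2N$.

Let $\eta=1/(4dn)$. Projection is nonexpansive, so for every $z\in P$,
$$\|q^{s+1}-z\|^2\le\|q^s-z\|^2-2\eta\langle g(q^s),z-q^s\rangle+4d\eta^2 .$$
Summing over $s$ gives
$$\sum_{s=1}^S\langle g(q^s),z-q^s\rangle\le N/\eta+2d\eta S=S/n .$$
By concavity and Step 1, $\Phi(q,z)\le1+\langle g(q),z-q\rangle$. Thus, given the past, $\mathbb E\,\Phi(q_b,z)\le1+1/n$ for every fixed $z\in P$.

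*Step 3: the weights.* Given the table, $M_b$ is fixed. By Step 2, each decision block multiplies the total weight by at most $1+1/n$ in conditional expectation. The expected final total weight is therefore at most $eJ$. By Jensen's inequality, the final weight $\omega$ of any test has $\mathbb E\log\omega\le\Lambda$. The coin $\xi_b$ is independent of the past, the table and $q_b$, so
$$\mathbb E\log\omega=\mathbb E\sum_{b\in\mathcal D}\xi_b\log\phi(q_b,M_b)=\gamma\,\mathbb E\sum_{b\in\mathcal D}\log\phi(q_b,M_b).\qquad∎$$

### A.3 Accuracy of Audits

Fix a player $i$. Call $b$ *regular* if $i$ is calm on $W_b$ and $\mu_{i,t}$ has gap at least $\Delta$ for some $t\in I_{b+1}$. Let $\iota_b=\mathbb I[b\text{ is not regular}]$.

If a mean of player $i$ has oscillation greater than $\varepsilon$ on an interval, then its steps inside that interval contribute at least 1 to $\ell_i$. Each step lies in at most three windows. So $i$ fails to be calm on at most $3\ell_i$ windows, and
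$$\sum_{b=2}^{n-2}\iota_b\le3\ell_i+Z_i/w .\tag{3}$$
Define the *audit deficit*
$$F_i=\sum_{b=2}^{n-2}(1-\iota_b)\sum_{t\in I_{b+1}}\big(\mu_{i,t}(\overline m_t(i))-\mu_{i,t}(M_b(i))\big)_+ .$$

**Lemma 4.**

*(a) If player $j$ is admitted at $b$ and is not erratic in $W_b$, then $Y_j^{b+1}$ and $\mu_{j,t}$ induce the same strict order on $A_j^+$ for all $t\in I_{b+1}$.*

*(b) If $b$ is regular, then $i$ is admitted at $b$ and is not erratic in $W_b$.*

*(c) $F_i\le wB$.*

*Proof.* (a) Split $W_b$ into two intervals on which $j$ is calm. If one of them contains $I_{b+1}$, then $\|Y_j^{b+1}-\mu_{j,t}\|_\infty\le2\varepsilon$ for $t\in I_{b+1}$.

Otherwise the first interval contains $I_b$ and the second contains $I_{b+2}$. Then $\mu_{j,t}$ is within $2\varepsilon$ of $Y_j^b$ on the first interval, and within $2\varepsilon$ of $Y_j^{b+2}$ on the second. Since $j$ is admitted, its means have oscillation at most $7\varepsilon$ on $W_b$. So $\|Y_j^{b+1}-\mu_{j,t}\|_\infty\le8\varepsilon$.

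In both cases the orders agree, because $Y_j^{b+1}$ has gap at least $\Delta/2>16\varepsilon$.

(b) A calm player is not erratic. Calmness also gives $\|Y_i^b-Y_i^{b+2}\|_\infty\le3\varepsilon$, and the gap of $Y_i^{b+1}$ is at least $\Delta-4\varepsilon\ge\Delta/2$.

(c) Suppose $b$ is regular and nobody is erratic in $W_b$. By (a), for each $t\in I_{b+1}$, the matching $M_b$ is the DA outcome for the true preferences of round $t$ with some players removed. By (b), player $i$ is not removed. By Lemma 1, this $b$ contributes nothing to $F_i$. Each window with an erratic player contributes at most $w$. ∎

### A.4 Accuracy of Stored Estimates

Let $b\in\mathcal D$. Call $a\in A_i$ *stale* if $\mu_{i,t}(a)$ has oscillation greater than $\varepsilon$ on the interval from the start of the slot that produced $u_i(a)$ to the first round of $I_b$. All other options, including $\varnothing$, are *fresh*. Writing $q=q_b$, put
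$$s_b=\sum_{a\text{ stale}}\min\{1,d\,q_{ia}\},\qquad\sigma_b=\mathbb I[M_b(i)\text{ is stale}].$$
Note that $\sum_{a\text{ stale}}q_{ia}\le s_b$.

**Lemma 5.** *Let $b\in\mathcal D$ be regular, let $a,a'$ be fresh and let $t\in W_b$. Then*
$$\mu_{i,t}(a)-\mu_{i,t}(a')\le\psi\big(u_i(a)-u_i(a')\big).$$
*If $a\ne a'$, then $u_i$ and $\mu_{i,t}$ order them in the same way.*

*Proof.* The case $a=a'$ is trivial, so let $a\neq a'$. Noise, freshness and calmness each contribute at most $\varepsilon$ to the estimation error. Hence $u_i$ is within $3\varepsilon$ of $\mu_{i,t}$ on fresh options, for all $t\in W_b$.

Put $v=u_i(a)-u_i(a')$. Some round of $W_b$ has gap at least $80\varepsilon$, so $|v|\ge74\varepsilon$. The true difference is within $6\varepsilon\le|v|/12$ of $v$, which proves both claims. ∎

**Lemma 6.** *For every $\rho$ used in a coverage test,*
$$\mathbb E\sum_{b\in\mathcal D}s_b\le6\ell_i,\qquad\mathbb E\sum_{b\in\mathcal D}\sigma_b\le2\rho n+\frac{2\Lambda}\gamma+\frac{6\ell_i}\rho .$$

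*Proof.* Count the pairs $(b,a)$ such that $\xi_b=0$, arm $a$ is stale at $b$, and $i$ plays $a$ in $I_b$. Each has an interval of oscillation greater than $\varepsilon$ that ends at the first round of $I_b$. Playing $a$ replaces its estimate, so the intervals belonging to one arm share no step. The count is therefore at most $\ell_i$.

Given the past and $q_b=q$, Lemma 2(b) shows that a stale arm $a$ is counted with probability
$$(1-\gamma)\big(1-(1-x_{ia})^d\big)\ge\tfrac12\big(1-e^{-dq_{ia}/2}\big)\ge\tfrac16\min\{1,dq_{ia}\}.$$
This proves the first bound.

Let $\chi_b$ indicate that $M_b(i)$ is an arm $a$ with $q_{ia}<\rho/d$. Then $\log\phi_{i,\rho}^{\rm cov}(q_b,M_b)\ge\chi_b/2-\rho$, so Lemma 3 gives
$$\mathbb E\sum_{b\in\mathcal D}\chi_b\le2\rho n+2\Lambda/\gamma.$$
If $\sigma_b=1$ and $\chi_b=0$, then $s_b\ge\rho$. Hence $\sigma_b\le\chi_b+s_b/\rho$, which proves the second bound. ∎

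### A.5 Proof of Theorem 1

If $n<4(\ell_i+\Lambda)$, then $T\le5w(\ell_i+\Lambda)$, and so $R_T^i\le T\le\sqrt{5wT(\ell_i+\Lambda)}$. Assume from now on that $n\ge4(\ell_i+\Lambda)$. Then $\gamma=\sqrt{\Lambda/n}$, and we can choose $\rho$ in the grid with
$$\sqrt{(\ell_i+1)/n}\le\rho\le2\sqrt{(\ell_i+1)/n}.$$
Sums over $b$ below range over $\mathcal D$. For each $b\in\mathcal D$, whether audited or not, compute $x$ and $y$ from $q_b$ and define
$$\delta_b=\frac1w\sum_{t\in I_b}\Big(\mu_{i,t}(M_b(i))-\sum_{a\in A_i}x_{ia}\mu_{i,t}(a)\Big).$$

*Step 1: reduction to decision blocks.* We have $|\mathcal D|\ge n-3-2\sum_b\xi_b$. So the blocks $I_{b+1}$ with $b\in\mathcal D$ cover all but at most $w(4+2\sum_b\xi_b)$ rounds. On these blocks, replacing $\overline m_t(i)$ by $M_b(i)$ lowers the total benchmark reward by at most $w\sum_b\iota_b+F_i$.

Next, replace $\mu_{i,t}(M_b(i))$ by $\mu_{i,t-w}(M_b(i))$ for $t\in I_{b+1}$. This changes the total by at most $wV_i\le w\ell_i$, because each step of a mean enters at most $w$ of the differences.

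The expected reward of player $i$ is at least
$$\mathbb E\sum_b(1-\xi_b)\sum_{t\in I_b}\sum_{a\in A_i}x_{ia}\mu_{i,t}(a),$$
and $\mathbb E\sum_b\xi_b\le\gamma n$. Hence the regret $R$, conditional on the table, satisfies
$$R\le w\Big(4+3\gamma n+\ell_i+\mathbb E\sum_b(\iota_b+\delta_b)\Big)+F_i .\tag{4}$$

*Step 2: one block.* Put
$$\bar h_b=h_i(q_b,M_b(i)),\qquad\alpha_b=c_i(q_b,q_b),\qquad\beta_b=c_i(q_b,M_b).$$
We claim that
$$\delta_b\le \bar h_b+\alpha_b+2\sigma_b+3s_b+2\iota_b,\qquad\beta_b\le\sigma_b+s_b+\iota_b .\tag{5}$$
If $\iota_b=1$, both inequalities hold because $\delta_b,\beta_b\le1$ and $\bar h_b\ge-1$. So let $b$ be regular.

By Lemma 2(c), the term of $\delta_b$ for round $t$ is at most
$$\alpha_b+\sum_{a\in A_i^+}y_{ia}\big(\mu_{i,t}(M_b(i))-\mu_{i,t}(a)\big).$$
If $M_b(i)$ and $a$ are both fresh, Lemma 5 bounds the difference by $\psi(u_i(M_b(i))-u_i(a))$. Otherwise the difference exceeds this quantity by at most 2. The terms of the second kind have total $y_i$-mass at most $\sigma_b+\frac32s_b$. This proves the first inequality.

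For the second, we may assume that $M_b(i)$ is fresh. Suppose a fresh arm $a$ contributes to $\beta_b$. Then $M_b$ gives $a$ to a player of lower priority than $i$, and $u_i$ ranks $a$ above $M_b(i)$. By Lemmas 4 and 5, player $i$ is admitted and $Y_i^{b+1}$ also ranks $a$ above $M_b(i)$. So $(i,a)$ blocks $M_b$ in the audited market, which is impossible. Only stale arms contribute, and hence $\beta_b\le s_b$.

*Step 3: summation.* Since $\log\phi_i^{\rm pay}(q_b,M_b)=\bar h_b/16$, Lemma 3 gives
$$\mathbb E\sum_b\bar h_b\le16\Lambda/\gamma.$$
We have $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $(\alpha_b-\beta_b)^2\le\alpha_b+\beta_b$. Therefore $\log\phi_i^{\rm envy}(q_b,M_b)\ge(\alpha_b-3\beta_b)/4$, and Lemma 3 gives
$$\mathbb E\sum_b\alpha_b\le4\Lambda/\gamma+3\,\mathbb E\sum_b\beta_b .$$
Combining these bounds with (5),
$$\mathbb E\sum_b\delta_b\le\frac{20\Lambda}{\gamma}+\mathbb E\sum_b(5\sigma_b+6s_b+5\iota_b).$$
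Substituting this and Lemma 6 into (4),
$$R\le w\Big(4+3\gamma n+\frac{30\Lambda}\gamma+10\rho n+\frac{30\ell_i}\rho+37\ell_i\Big)+6w\sum_{b=2}^{n-2}\iota_b+F_i .$$
By the choice of $\gamma$ and $\rho$, and because $\ell_i\le\sqrt{n\ell_i}$ and $nw\le T$, there is an absolute constant $C_0$ such that
$$R\le C_0\sqrt{wT(\ell_i+\Lambda)}+6w\sum_{b=2}^{n-2}\iota_b+F_i .\tag{6}$$
Now apply (3) and Lemma 4(c), using $w\ell_i\le\sqrt{wT\ell_i}$, and add 1 for tables that are not good. Since $\Lambda=O(\log(NT))$, the theorem follows. ∎

### A.6 Proof of Theorem 2

(a) Rewards are noiseless. Arm $a$ has mean $1/2$. Arm $a'$ has mean $3/4$ in *special* periods and $1/4$ otherwise. Form $k$ epochs, each made of $r$ periods of $r$ rounds. In each epoch, independently draw an index uniformly from $\{1,\dots,r\}$. The period with that index is special if the index is at most $r/2$. There are at most $2k$ changes, spaced at least $r$ rounds apart, and the regret of every round is nonnegative.

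Fix an epoch, and condition on the earlier epochs and on the algorithm's randomness. Consider the *reference run*, in which this epoch has no special period. There are two cases.

- The reference run plays $a'$ in at least $r/4$ of the first $r/2$ periods. With probability $1/2$ there is no special period, and the regret in the epoch is then at least $r/16$.
- At least $r/4$ of these periods contain no play of $a'$ in the reference run. With probability at least $1/4$, one of them is special. The actual run then agrees with the reference run through that period, and incurs regret at least $r/4$.

Each epoch therefore costs at least $r/32$ in expectation. Some choice of the indices gives total regret at least $kr/32$.

(b) Rewards are independent Bernoulli variables. Both players have mean $1/2$ for arm $a$, which prefers player 1. Arm $a'$ is acceptable only to player 1. Put $\kappa=k/(4T)\le1/4$, and consider two markets.

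- In the *stationary* market, $\mu_{1,t}(a')=1/4+\kappa/2\le3/8$ for all $t$.
- In the *random* market, independently for each $t$, $\mu_{1,t}(a')$ equals $3/4$ with probability $\kappa$ and $1/4$ otherwise.

All gaps are at least $1/8$. After averaging over the random means, the observations have the same law in both markets. Let $\nu$ be the common expected number of rounds in which player 2 receives $a$. If $\nu\ge k/10$, then player 1 has regret at least $\nu/8\ge k/80$ in the stationary market, and we are done.

Suppose $\nu<k/10$. In the random market, let $Q$ be the number of rounds with $\mu_{1,t}(a')=3/4$. Player 2 has stable partner $a$ in exactly these rounds. Let $R$ be its regret given the sequence of means. Then $R\le Q/2$ and $\mathbb ER=k/8-\nu/2$. Since $k\ge4$,
$$\mathbb E\big[Q\,\mathbb I[Q>k]\big]\le\frac{\mathbb EQ^2}k\le\frac{(k/4)(k/4+1)}k\le\frac k8 .$$
It follows that
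$$\mathbb E\big[R\,\mathbb I[Q\le k]\big]\ge\frac k8-\frac k{20}-\frac k{16}=\frac k{80}.$$
So some sequence with $Q\le k$ has $R\ge k/80$. This sequence has at most $2k$ changes, and $L_2=0$. ∎

### A.7 Proof of Theorem 3

**Lemma 7** (Rejection chains). *Fix a market with strict values $Y_j(a)\in[0,1]$, where $Y_j(\varnothing)=0$, and a set $U$ of players. Truncate the lists with independent budgets as in Section 5. Let $M$ and $M'$ be the DA outcomes with and without the players of $U$, respectively. Then*
$$\mathbb E\sum_{j\notin U}\big(Y_j(M'(j))-Y_j(M(j))\big)\le|U|(1+1/\theta),$$
*and every summand is nonnegative.*

*Proof.* Nonnegativity follows from Lemma 1. Run DA without $U$, and then insert the players of $U$ one at a time. Reveal a budget only by asking whether its owner may make the next proposal. Each insertion starts one chain of proposals. Every proposal either ends the chain or leaves exactly one player rejected.

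Suppose $j$ has just been rejected by $a$. All that is known about its budget is that $r_j\ge1-Y_j(a)$. If its untruncated list has no further arm, the chain ends. Otherwise let $a'$ be the next arm, and put $v=Y_j(a)-Y_j(a')$. By memorylessness, $j$ continues with probability $e^{-\theta v}$, and we then record a loss of $v$. With the remaining probability, $j$ drops out and the chain ends.

The expected loss recorded at this step is
$$ve^{-\theta v}\le(1-e^{-\theta v})/\theta,$$
which is $1/\theta$ times the conditional probability of dropping out. A chain contains at most one dropout, so its expected recorded loss is at most $1/\theta$. The only unrecorded loss is that of a player left unmatched at the end of the chain, and this is at most 1. Summing over the insertions proves the lemma. ∎

To prove the theorem, draw the budgets for all players and all $b$ in advance. Add to the definition of a regular $b$ the requirement that the budget of $i$ at $b$ be at least 1, so that its list is intact. This adds at most $(1-e^{-\theta})n\le\theta n$ irregular indices in expectation.

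Conditionally on a good table and the budgets, every $M_b$ is fixed and is stable for the truncated lists. The proof of (6) therefore applies unchanged. Let $\overline F_i=\mathbb E\big[F_i\,\mathbb I[\text{the table is good}]\big]$. Averaging (6) gives the stated bound on $R_T^i$, and it remains to bound $\overline F_i$.

Fix a good table and an index $b$. Let $U_b$ be the set of admitted players that are erratic in $W_b$. This set does not depend on the budgets. Let $M_b'$ be the outcome of the audit with $U_b$ removed.

By Lemma 4(a), the lists used for $M_b'$ are truncations of the true lists of every round $t\in I_{b+1}$. If $b$ is regular for $i$, then $i\notin U_b$ and its list is intact. Lemma 1 gives $\mu_{i,t}(\overline m_t(i))\le\mu_{i,t}(M_b'(i))$. Hence
$$\begin{aligned}\big(\mu_{i,t}(\overline m_t(i))-\mu_{i,t}(M_b(i))\big)_+&\le\mu_{i,t}(M'_b(i))-\mu_{i,t}(M_b(i))\\&\le2\big(Y_i^{b+1}(M_b'(i))-Y_i^{b+1}(M_b(i))\big).\end{aligned}$$
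The last step holds because $Y_i^{b+1}$ is within $2\varepsilon$ of $\mu_{i,t}$ and has gap at least $\Delta/2$.

If $U_b$ is empty, the right side vanishes. This gives $\overline F_i\le wB$. Each player $j$ is erratic in at most $3\ell_j$ windows, so $\sum_b|U_b|\le3\sum_j\ell_j$. Summing over $t$, $i$ and $b$, and applying Lemma 7,
$$\sum_i\overline F_i\le2w\Big(1+\frac1\theta\Big)\cdot3\sum_j\ell_j\le\frac{12w}\theta\sum_j\ell_j .$$

For the final claim, if $wL>NT$, then the bound $R_T^i\le T$ suffices. Otherwise, average the individual bounds and use concavity of the square root with $\sum_j\ell_j\le L$:
$$\frac1N\sum_i(R_T^i)_+\le C\sqrt{wT\big(L/N+\log(NT)\big)}+C\theta T+\frac{12wL}{N\theta}.$$
With $\theta=\sqrt{wL/(NT)}$, each of the last two terms is $O(\sqrt{wTL/N})$. ∎
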